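# The Exact Speedup of Parallel Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel Boosting algorithm calls a $\gamma$-weak learner in $p$ rounds of $t$ calls each. Da Cunha, Høgsgaard and Larsen determined the tradeoff between $p$ and $t$ for nearly sample-optimal algorithms, up to logarithmic factors and a constant factor in the exponent of $t$. We give upper and lower bounds that agree up to a factor $1+o(1)$. Suppose the weak learner uses $N$ hypotheses, where $N$ is superpolynomial in $\gamma^{-2}\ln(1/\varepsilon)$. As $\gamma,\varepsilon\to0$, the optimal number of rounds for error $\varepsilon$ is, for every $t$,

$$\left\lceil(1+o(1))\,\frac{\ln(1/\varepsilon)}{2\gamma^2\,(1+\log_N t)}\right\rceil .$$

For VC-dimension $d$ and $\ln t\gg d$, the speedup $1+\log_Nt$ becomes $2\ln t/(\kappa^2d)$, where $\kappa$ is the best constant in the Gaussian width bound for VC classes. Our algorithm comes within any fixed factor $1+\eta$ of these round counts with optimal sample complexity. For constant error we find the limiting optimal error, which changes form when $p$ passes $1/\gamma$.

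## 1 Introduction

Boosting builds an accurate classifier out of many that are only slightly better than guessing. AdaBoost [FS97], the standard example, keeps weights on the training points and asks a base learner for a hypothesis that does well under these weights. It then moves weight toward the points that the hypothesis gets wrong, and repeats. Each call has to wait for the previous one, however many machines are available.

A recent line of work [KL24, LWY24, CHL24] asks how much this chain can be shortened by making many calls at once. Roughly, an $R$-fold reduction costs $e^{\Theta(dR)}$ calls per round, where $d$ is the VC-dimension of the base class. The unknown constant sits in the exponent. These results therefore do not say whether halving the number of rounds takes $2^{d/100}$ machines or $2^{100d}$. We determine the exponent. We first describe the model and the earlier bounds.

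**Weak-to-Strong Learning.** Let $c\colon\mathcal X\to\{-1,1\}$ be an unknown concept, and write $\mathcal L_Q(h)=\Pr_{x\sim Q}[h(x)\ne c(x)]$. A *$\gamma$-weak learner* using a hypothesis set $\mathcal H$ takes a distribution $Q$ on labeled training points and returns $h\in\mathcal H$ with $\mathcal L_Q(h)\le1/2-\gamma$. Each call depends only on its own query and its own random bits.

A *weak-to-strong learner* receives $m$ labeled samples from an unknown distribution $\mathcal D$ and may call the weak learner. With probability $1-\delta$, it must output a classifier $f$ with $\mathcal L_{\mathcal D}(f)\le\varepsilon$. It knows $\gamma$ and a bound on the size or VC-dimension of $\mathcal H$, but not $\mathcal H$ itself. Its sample size does not depend on the domain. We always take $\varepsilon,\delta\le 1/2$. For VC-dimension $d=\Omega(\ln(1/\gamma))$, the optimal sample complexity is [LR22]

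$$\Theta\left(\frac{d}{\gamma^2\varepsilon}+\frac{\ln(1/\delta)}{\varepsilon}\right).$$

**Parallel Weak-to-Strong Learning.** Following Karbasi and Larsen [KL24], a learner has *parallel complexity* $(p,t)$ if it makes $p\ge1$ rounds of at most $t$ queries each. Queries may depend on the answers from earlier rounds only. Other computation is free, and the output need not be a voting classifier. The sequential benchmark is AdaBoost's round count,

$$p_0=\frac{\ln(1/\varepsilon)}{2\gamma^2}.$$

Karbasi and Larsen gave a one-round algorithm with $t=\exp(O(d\gamma^{-2}\ln m))$, along with the first lower bounds in this model. Lyu, Wu and Yang [LWY24] saved a factor $R\le 1/(2\gamma)$ in the number of rounds with $t=e^{O(dR^2)}\ln(1/\gamma)$, and proved stronger lower bounds for small $t$. The closest work to ours is that of da Cunha, Høgsgaard and Larsen [CHL24]. For every $R\in\mathbb N$ they obtain

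$$p=O\Big(\frac{\ln m}{\gamma^2R}\Big),\qquad t=e^{O(dR)}\ln\frac{\ln m}{\delta\gamma^2},\qquad \varepsilon=O\Big(\frac{d\ln (m)\ln(m/d)+\ln(1/\delta)}{\gamma^2m}\Big).\tag{1}$$

They also show that error $m^{-0.01}$ requires $p=\Omega(\gamma^{-2}\ln m)$ or $p\ln t=\Omega(d\gamma^{-2}\ln m)$, unless $p\ge e^{\Omega(d)}$ or $\ln t\ge e^{\Omega(d)}$.

**Our Contributions.** Let $\kappa$ be the smallest constant such that

$$\mathbb E\max_{h\in H}\langle\Gamma,h\rangle\le\kappa\sqrt{dn}$$

for all $n,d\ge1$ and all $H\subseteq\{-1,1\}^n$ of VC-dimension at most $d$. Here $\Gamma$ is a standard Gaussian vector. The constant is finite by Dudley's chaining bound [Ver18, Chapter 8]. We consider two settings, each with its own *speedup* $R$.

- **Setting (F).** $|\mathcal H|\le N=2^d$, the number $t\ge1$ is arbitrary, and $R=1+\ln t/\ln N$.
- **Setting (V).** $\mathcal H$ has VC-dimension at most $d$, $\ln t/d\to\infty$, and $R=2\ln t/(\kappa^2d)$.

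Asymptotic statements refer to a sequence of parameter choices and hold for all sufficiently late terms. Our two main theorems assume

$$\gamma\to0,\qquad\varepsilon\to0,\qquad p_0\le2^{o(d)}.\tag{2}$$

The last condition plays the role of the two exceptional cases in the lower bound of [CHL24].

**Theorem 1.1.** *Fix $0<\eta<1$. Assume (2) and $\ln(1/\delta)\le2^{o(d)}$. In either setting there is a weak-to-strong learner with parallel complexity $(\lceil(1+\eta)p_0/R\rceil,\,t)$ whose error is at most $\varepsilon$ with probability at least $1-\delta$. If $t\ge5$, its sample complexity is*

$$O\left(\frac{d}{\eta^2\gamma^2\varepsilon}+\frac{\ln(1/\delta)}\varepsilon\right).$$

The matching lower bound holds however many samples the learner receives.

**Theorem 1.2.** *Fix $0<\eta<1$ and assume (2). In either setting, consider a weak-to-strong learner with any sample size and with parallel complexity $(p,t)$, where $p\le(1-\eta)p_0/R$. Then there are a domain, a distribution, a concept and a $\gamma$-weak learner in that setting for which its error exceeds $\varepsilon$ with probability at least $3/4$.*

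The optimal number of rounds is thus $\lceil(1+o(1))p_0/R\rceil$. In setting (F) this has three concrete consequences:

- With $N^{o(1)}$ calls per round, even the leading constant of AdaBoost cannot be improved.
- A fixed speedup $R$ costs $N^{R-1+o(1)}$ calls per round.
- Finishing in one round costs $N^{(1+o(1))p_0}$ calls.

Thresholds on a line give $\kappa\ge\mathbb E\max_{s\le1}(2B_s-B_1)=\sqrt{8/\pi}$, where $B$ is Brownian motion. For $\ln t\gg d$, classes of VC-dimension $d$ therefore allow a speedup smaller than that for classes of size $2^d$ by a factor of at least $4/(\pi\ln2)>1.8$. In particular, a hard instance whose VC-dimension is bounded only through its cardinality cannot be tight in setting (V).

Without any asymptotic assumption, the same algorithm improves all three bounds in (1).

**Theorem 1.3.** *For all $d,R\in\mathbb N$ and $0<\gamma<1/2$, there is a weak-to-strong learner for hypothesis sets of VC-dimension at most $d$ with*

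$$p=\Big\lceil O\Big(\frac{\ln(1/\varepsilon)}{\gamma^2R}\Big)\Big\rceil,\qquad t=e^{O(dR)}\ln\frac1\delta,\qquad m=O\Big(\frac d{\gamma^2\varepsilon}+\frac{\ln(1/\delta)}\varepsilon\Big).$$

Finally, we treat errors that do not tend to zero. In setting (F), let $\varepsilon^*$ be the infimum of the errors that a learner with parallel complexity $(p,t)$ and any finite sample size can guarantee with probability $1/2$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.4.** *In setting (F), suppose that $\gamma\to0$, $1/\gamma\le N^{o(1)}$ and $2\gamma^2pR\to\Lambda\in(0,\infty)$. Then*

$$\varepsilon^*\to\begin{cases}\Phi(-\sqrt{2\Lambda})&\text{if }\gamma p\to\infty,\\[2pt] \tfrac12e^{-\Lambda}&\text{if }\gamma p\to0.\end{cases}$$

For $t=1$, the first limit is the error of Freund's boost-by-majority algorithm [Fre95]. The theorem shows that this Gaussian law persists for $p\gg1/\gamma$. For $p\ll1/\gamma$, the exponential bound familiar from AdaBoost becomes exact instead.

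**Other Related Work.** Long and Servedio [LS13] ruled out parallelization for a restricted family of queries. Alon, Gonen, Hazan and Moran [AGHM23] boost with $\tilde O(1/\gamma)$ calls when $d$ is fixed, so a condition such as the last one in (2) is necessary. Prairie and Tan [PT26] save calls by restricting the concept class. Da Cunha, Larsen and Zou [CLZ26] refine the sample complexity for individual base classes through the $\gamma$-VC dimension.

## 2 Upper Bound

Put $\theta=2\gamma$ and fix a training set $x_1,\dots,x_m$. Represent a hypothesis $h$ by the vector $u=(c(x_i)h(x_i))_{i\le m}$, and let $\mathcal U$ be the set of these vectors. Its size and VC-dimension are at most those of $\mathcal H$.

For a distribution $Q$ on $[m]$ and a vector $f$, write $Qf=\sum_iQ(i)f(i)$. Products and powers of vectors are coordinatewise. We call $Qu$ the *edge* of $u$ under $Q$, so the answer to a query $Q$ has edge at least $\theta$ under $Q$. A *bag* $T\sim D^n$ is the empirical distribution of $n$ independent draws from $D$.

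Our algorithm combines the bagging step of [LWY24, CHL24] with a corrective update in the style of TotalBoost [WLR06].

> **Algorithm 1.** Parameters: rounds $p$, queries per round $t'$, bag size $n$, progress $K>0$, margin $\zeta>0$.
>
> 1. Set $F\gets0$ and $A\gets0$.
> 2. Repeat $p$ times:
>    - Let $D(i)\propto\exp(-c(x_i)F(x_i))$.
>    - In parallel, query $D$ and $t'-1$ independent bags from $D^n$. Call the answers $h_j$ and their vectors $u_j$.
>    - For $\alpha\in[0,\infty)^{t'}$, define the convex function $Z(\alpha)=\sum_iD(i)\exp\big(-\sum_j\alpha_j(u_j(i)-\zeta)\big)$.
>    - If some $\alpha$ has $Z(\alpha)\le e^{-K}$, the round *succeeds*. In that case set $F\gets F+\sum_j\alpha_jh_j$ and $A\gets A+\sum_j\alpha_j$.
> 3. Return $g=F/A$, or any received hypothesis if $A=0$.

A successful round multiplies the average of $e^{-c(x_i)F(x_i)+\zeta A}$ by $Z(\alpha)$. After $\ell\ge1$ successful rounds we therefore have

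$$\frac{|\{i:c(x_i)g(x_i)\le\zeta\}|}m\le\frac1m\sum_ie^{-c(x_i)F(x_i)+\zeta A}\le e^{-K\ell}.\tag{3}$$

One step of AdaBoost makes progress about $2\gamma^2$. The following intermediate theorem says that one parallel round makes almost $R$ times as much.

**Theorem 2.1.** *Fix $0<\eta\le1/10$, and let $\gamma\to0$ and $d\to\infty$. In either setting, put*

$$K=(1-4\eta)\,2\gamma^2R,\qquad\zeta=\eta\theta/10,\qquad t'=\max\{1,\lfloor t/5\rfloor\}.$$

*There is a bag size $n$, depending only on these parameters, such that a round started from any distribution $D$ fails with probability at most $\exp(-2^{\eta^2d})$.*

To generalize from the training set, we run five copies in parallel on independent samples and take a majority vote. This is the Majority-of-5 rule that Høgsgaard, Larsen and Mathiasen [HLM24] analyzed in expectation. We need a high-probability version that tolerates some small margins. We obtain it by adapting the moment recursion of Rawal and Zhivotovskiy [RZ26].

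**Theorem 2.2.** *Let $\mathcal H$ have VC-dimension at most $d$, where $d\ge1$, and let $0<\zeta\le1$. Consider a randomized procedure that maps a sample from $\mathcal D^m$ to a convex combination $g$ of hypotheses in $\mathcal H$. Call a run accurate if $cg\le\zeta$ on at most an $\varepsilon_0$ fraction of its sample. For five independent runs, with probability at least $1-\delta$, either some run is not accurate or the majority of the five classifiers $\operatorname{sign}(g)$ has error*

$$O\Big(\varepsilon_0+\frac{d/\zeta^2+\ln(1/\delta)}m\Big).$$

The rest of this section develops the lemmas behind Theorem 2.1. We want every distribution $Q$ with $\mathrm{KL}(Q\|D)\le K$ to have a received hypothesis of edge greater than $\zeta$. The analysis of [CHL24] uses a change of measure to find a bag that resembles a sample from $Q$. We only ask for a bag that resembles a sample from a distribution $P$ lying *between* $D$ and $Q$.

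**Lemma 2.3.** *Suppose that for every $Q$ with $\mathrm{KL}(Q\|D)\le K$ there is a distribution $P$ with*

$$n\,\mathrm{KL}(P\|D)\le b\qquad\text{and}\qquad\mathbb E_{T\sim P^n}\max_{u\in\mathcal U}(T-Q)u\le\theta-3\zeta.\tag{4}$$

*Let $L=\lfloor2K/\zeta^2\rfloor+1$ and $0<\delta'\le1/2$, and assume $\nu:=e^{-n\zeta^2/2}\le1/2$. If*

$$t'\ge1+L\big\lceil4e^{b/(1-\nu)}\ln(L/\delta')\big\rceil,$$

*then a round started from $D$ succeeds with probability at least $1-\delta'$.*

*Proof.* The Gibbs variational formula and the minimax theorem give

$$\begin{aligned}\sup_{\alpha\ge0}\big(-\ln Z(\alpha)\big)&=\sup_{\alpha\ge0}\min_Q\Big\{\mathrm{KL}(Q\|D)+\sum_j\alpha_j(Qu_j-\zeta)\Big\}\\&=\min\{\mathrm{KL}(Q\|D):Qu_j\le\zeta\text{ for all }j\}.\end{aligned}\tag{5}$$

Here $Q$ ranges over distributions on the support of $D$, and an empty minimum is $\infty$. It suffices to show that (5) exceeds $K$.

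Fix $Q$ with $\mathrm{KL}(Q\|D)\le K$. Call a bag $T$ *good for $Q$* if $\max_u(T-Q)u\le\theta-2\zeta$. The answer $u$ to a good bag satisfies $Qu\ge2\zeta$.

Changing one draw changes the maximum by at most $2/n$. By (4) and McDiarmid's inequality, $T\sim P^n$ is good with probability at least $1-\nu$. Let $q$ be the corresponding probability for $T\sim D^n$. The data processing inequality gives $b\ge(1-\nu)\ln(1/q)-\ln2$, so $q\ge\frac14e^{-b/(1-\nu)}$.

Form $L$ disjoint groups of $\lceil4e^{b/(1-\nu)}\ln(L/\delta')\rceil$ bags. Let $Q_l$ minimize $\mathrm{KL}(Q\|D)$ subject to $Qu\le\zeta$ for all answers $u$ to the first $l$ groups. If this minimum ever exceeds $K$, we are done.

Otherwise, since group $l+1$ is independent of $Q_l$, it contains a bag that is good for $Q_l$, except with probability $\delta'/L$. The answer $u$ to that bag has $Q_lu\ge2\zeta$ and $Q_{l+1}u\le\zeta$. Hence $\|Q_{l+1}-Q_l\|_1\ge\zeta$, and Fact A.2 gives

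$$\mathrm{KL}(Q_{l+1}\|D)\ge\mathrm{KL}(Q_l\|D)+\zeta^2/2.$$

As $L\zeta^2/2>K$, a union bound over the groups completes the proof. ∎

For finite classes, a hypothesis can look better on $T$ than on $Q$ in two ways. It can exploit the fixed difference $P-Q$, or it can fit the random difference $T-P$. The first uses its mean over the choice of $T$, and the second uses its variance. For a $\pm1$ variable, squared mean and variance sum to one. This shared budget is the source of the formula $1+\ln t/\ln N$.

**Lemma 2.4.** *Let $|\mathcal U|\le N$, $\theta\to0$ and $\mathrm{KL}(Q\|D)\le K$. Let $0<a\le1$, and suppose that $a=1$ or $K=O(\theta^2)$. Then there is a distribution $P$ with $\mathrm{KL}(P\|D)\le(1+o(1))a^2K$ and*

$$\mathbb E_{T\sim P^n}\max_u(T-Q)u\le\frac\theta2+\frac1\theta\Big(\frac{\ln N}n+(1-a)^2K\Big)+o(\theta).$$

*The error terms are uniform in $m,n,D,Q$ and $\mathcal U$.*

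*Proof.* First let $P$ be arbitrary. Let $\mathbf u$ be the maximizer, a function of $T$, and put $f=\mathbb E\mathbf u\in[-1,1]^m$. Since $\mathbb E(T-P)f=0$,

$$\mathbb E(T-Q)\mathbf u=(P-Q)f+\mathbb E(T-P)(\mathbf u-f).$$

For fixed $u$, the vector $y=u-f$ is bounded by $2$. Expanding its cumulant generating function gives, for a universal $C$,

$$\mathbb E\exp\Big(n\theta(T-P)y-\tfrac12n\theta^2Py^2\Big)\le e^{Cn\theta^3}.$$

Sum this over $u\in\mathcal U$, bound the sum from below by the term $u=\mathbf u$, and apply Jensen's inequality. As $\mathbb EP(\mathbf u-f)^2=1-Pf^2$, we obtain

$$\mathbb E(T-Q)\mathbf u\le\frac\theta2+\frac{\ln N}{\theta n}+C\theta^2+\Big[(P-Q)f-\frac\theta2Pf^2\Big].\tag{6}$$

If $a=1$, take $P=Q$. The bracket is then at most zero.

Now suppose $K=O(\theta^2)$. Write $Q=(1+r)D$, and put $\tau=\sqrt\theta$ and $r_0=r\mathbf 1\{|r|\le\tau\}$. We have $Dr=0$, and $(1+r)\ln(1+r)-r\ge r^2/(2+2|r|)$ for $r\ge-1$. Therefore

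$$Dr_0^2\le2(1+\tau)K,\qquad D|r-r_0|\le4K/\tau=o(\theta).$$

The vector $v=r_0-Dr_0$ thus satisfies $Dv=0$, $|v|\le2\tau$, $Dv^2\le2(1+\tau)K$ and $D|r-v|=o(\theta)$.

Take $P=(1+av)D$. As $v$ is uniformly small,

$$\mathrm{KL}(P\|D)\le(1+o(1))\tfrac12a^2Dv^2\le(1+o(1))a^2K.$$

Moreover, using $Df^2\le Pf^2+2\tau$,

$$(P-Q)f\le(1-a)\sqrt{Dv^2\cdot Df^2}+o(\theta)\le\frac{(1-a)^2Dv^2}{2\theta}+\frac\theta2Pf^2+o(\theta).$$

The bracket in (6) is therefore at most $(1-a)^2K/\theta+o(\theta)$. ∎

In setting (V) we take $P=Q$ and use uniform convergence with the constant $\kappa$.

**Lemma 2.5.** *If $\mathcal U$ has VC-dimension at most $d$ and $n/d\to\infty$, then, uniformly in $Q$ and $\mathcal U$,*

$$\mathbb E_{T\sim Q^n}\max_u(T-Q)u\le(\kappa+o(1))\sqrt{d/n}.$$

Appendix B contains the remaining proofs of the upper bounds.

## 3 Overview of the Lower Bound

This section gives the intuition, and Appendix C gives the proofs. We use the framework of [KL24, LWY24, CHL24], whose coin argument goes back to [Fre95]. The concept is uniformly random on a large domain. Each round has a fresh block of hypotheses that can answer all of its queries. The block reveals the label of an unseen point only through a few noisy *signals*.

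In the earlier constructions, well-spread queries are answered by a signal and concentrated queries by a uniformly random hypothesis. Lemma 2.4 suggests that an optimal weak learner should use both effects in the same hypothesis. We therefore take a signal that has correlation $\beta$ with $c$, and fill the block with about $N$ noisy copies, each having correlation $\lambda$ with the signal. Together the copies reveal no more than the signal does.

To see how to choose $\lambda$, consider $t$ queries, each uniform on $n$ points. A Gaussian approximation suggests that on the least favorable query, the best copy has edge

$$\lambda\Big(\beta-\sqrt{\frac{2\ln t}n}\Big)+\sqrt{\frac{2(1-\lambda^2)\ln N}n}.$$

If $\lambda^{-2}=1+\ln t/\ln N=R$, the two square roots cancel for every $n$. Then $\beta\approx\theta\sqrt R$ suffices, and a round reveals about as much as $R$ steps of AdaBoost. To handle arbitrary query weights, we replace the Gaussian approximation by a reverse hypercontractive inequality.

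In setting (V) we replace the uniformly random hypotheses by randomly embedded products of a class that nearly attains $\kappa$. A union of classes can have a much larger VC-dimension than its members, which would spoil the constant. The product structure prevents this.

When $p\ll1/\gamma$, a different signal becomes affordable. It reveals the labels of a random subset exactly and says nothing about the rest. This leaves a larger error and gives the second case of Theorem 1.4.

## 4 Conclusion

We have determined the parallel complexity of Boosting to first order for large finite classes and all $t$, and for VC classes when $\ln t\gg d$. We do not determine the numerical value of $\kappa$. For VC classes with $\ln t=\Theta(d)$, our bounds match only up to constant factors. It also remains to describe the transition between the two limits of Theorem 1.4 when $p=\Theta(1/\gamma)$.

## A Auxiliary Results

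We use the following standard facts, under the usual measurability assumptions.

**Fact A.1** ([Ver18, Section 8.3]). If $\mathcal U\subseteq\{-1,1\}^m$ has VC-dimension at most $d\ge1$ and $\sigma$ is a uniform sign vector, then $\mathbb E\max_u|\langle\sigma,u\rangle|=O(\sqrt{dm})$. Also, $\mathbb E_{T\sim Q^n}\max_u|(T-Q)u|=O(\sqrt{d/n})$ for every $Q$.

**Fact A.2** ([Csi75] and Pinsker's inequality). If $Q^*$ minimizes $\mathrm{KL}(\cdot\|D)$ over a closed convex set containing $Q$, then

$$\mathrm{KL}(Q\|D)\ge\mathrm{KL}(Q^*\|D)+\tfrac12\|Q-Q^*\|_1^2.$$

**Fact A.3** ([Bou02]). Let $W$ be the largest absolute difference between the true and empirical means, on $m$ i.i.d. points, over a class of $[0,1]$-valued functions with variances at most $r$. For a universal $C$ and all $y>0$,

$$\Pr\big[W>2\mathbb EW+C(\sqrt{ry/m}+y/m)\big]\le e^{-y}.$$

**Fact A.4.** If $X\le1$ and $\mathbb EX\ge(1+\eta)\theta$, then $\Pr[X\ge\theta]\ge\eta\theta$. This holds because $X\le\theta+\mathbf 1\{X\ge\theta\}$.

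## B Detailed Proofs

### B.1 Proof of Lemma 2.5

We first reduce the number of points. Let $n'=\lceil n^2/d\rceil$ and draw $Q'\sim Q^{n'}$. Form a bag $T'$ by picking $n$ of the $n'$ positions with replacement. Replacing each repeated pick by a fresh draw from $Q$ gives a bag $T\sim Q^n$.

The expected number of replacements is at most $n^2/(2n')$, so $\mathbb E\|T-T'\|_1\le d/n$. Fact A.1 gives $\mathbb E\max_u(Q'-Q)u=O(d/n)$. Both terms are $o(\sqrt{d/n})$. After conditioning on the $n'$ draws, we may therefore assume that $Q$ is uniform on $n'$ points. Sauer's lemma then gives $\ln|\mathcal U|\le\ell:=d\ln(en'/d)=O(d\ln(n/d))$.

Next we apply Lindeberg's method to a soft maximum, as in [Cha05]. The vector $(n(T-Q)u)_{u\in\mathcal U}$ is a sum of $n$ independent centered vectors with entries in $[-2,2]$. Replace these, one at a time, by independent centered Gaussian vectors with the same covariance. For $0<s\le1$, let

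$$\Psi(x)=\ln\sum_ue^{sx_u},\qquad\pi_u(x)=e^{sx_u-\Psi(x)}.$$

In one replacement, let $x$ be the sum of the other vectors, let $y$ be the old or the new summand, and put $\bar y=\sum_u\pi_u(x)y_u$. For $0\le\tau\le1$, Jensen's inequality gives $\pi_u(x+\tau y)\le\pi_u(x)e^{|y_u-\bar y|}$. The third derivative of $\tau\mapsto\Psi(x+\tau y)$ is $s^3$ times the third central moment of $y_u$ under $\pi(x+\tau y)$. Its absolute value is thus at most

$$8s^3\sum_u\pi_u(x)\,e^{|y_u-\bar y|}\,|y_u|^3.$$

Given $x$, the variables $y_u$ and $\bar y$ are either bounded by $2$ or centered Gaussians of variance at most $1$. This bound therefore has expectation $O(s^3)$. The first two moments of the summands agree, so each replacement changes $\mathbb E\Psi$ by $O(s^3)$.

Since $0\le\Psi(x)-s\max_ux_u\le\ell$, all the replacements together change $\mathbb E\max_u(T-Q)u$ by $O(\ell/(sn)+s^2)$. With $s=(\ell/n)^{1/3}$, this is $O((\ell/n)^{2/3})=o(\sqrt{d/n})$.

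The resulting Gaussian process is $\langle\Gamma-\bar\Gamma\mathbf 1,u\rangle/\sqrt{nn'}$, where $\bar\Gamma$ is the average coordinate of $\Gamma\in\mathbb R^{n'}$. Adding back the independent centered vector $\bar\Gamma\mathbf 1$ cannot decrease the expected maximum. By the definition of $\kappa$, that expectation is at most $\kappa\sqrt{d/n}$. ∎

### B.2 Proof of Theorem 2.1

In setting (F), let $\rho=\ln t/\ln N$, so that $K=(1-4\eta)(1+\rho)\theta^2/2$.

Suppose first that $\rho\le\eta$. The answer to the query $D$ has edge at least $\theta$ under $D$. By Pinsker's inequality, (5) is at least $(\theta-\zeta)^2/2>K$. The round always succeeds.

For $\rho>\eta$, put $a=\rho/(1+\rho)$ if $\rho\le1/\eta$, and $a=1$ otherwise. Lemma 2.4 applies in both cases. Take

$$n=\Big\lceil\frac{2\ln N}{(1-\eta)a\theta^2}\Big\rceil.$$

Then $\ln N/n\le a(1-\eta)\theta^2/2$ and $(1-a)^2K\le(1-a)(1-\eta)\theta^2/2$. The expectation in (4) is thus at most $(1-\eta/2+o(1))\theta\le\theta-3\zeta$. Since $a(1+\rho)\le(1+\eta)\rho$, we also have

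$$n\,\mathrm{KL}(P\|D)\le(1+o(1))\frac{1-4\eta}{1-\eta}\,a(1+\rho)\ln N\le(1-2\eta+o(1))\ln t.$$

In setting (V), take $P=Q$ and $n=\lceil\kappa^2d/((1-\eta)\theta^2)\rceil$. By Lemma 2.5, the expectation in (4) is at most $(1+o(1))\theta\sqrt{1-\eta}\le\theta-3\zeta$. Also $nK\le(1-3\eta+o(1))\ln t$.

In all remaining cases, then, (4) holds with $b=(1-2\eta+o(1))\ln t$. Moreover $t\ge2^{\eta d}$, $\nu=e^{-\Omega_\eta(d)}\to0$ and $L=O_\eta(\ln t)$. Apply Lemma 2.3 with $\delta'=\exp(-t^\eta)\le\exp(-2^{\eta^2d})$. It requires $t^{1-\eta+o(1)}\le t'$ queries. ∎

### B.3 Proof of Theorem 2.2

Here $C$ is a universal constant that may change from line to line. For one run, let $\mathbf E=\{x:c(x)g(x)\le0\}$ if the run is accurate, and $\mathbf E=\emptyset$ otherwise. Put $\Delta_y=\varepsilon_0+(d/\zeta^2+y)/m$.

Fix a set $V$ with $\mathcal D(V)=r$, and let $\varphi(s)=\min\{1,\max\{0,1-s/\zeta\}\}$. Let $W$ be the deviation in Fact A.3 for the functions $\mathbf 1_V\,\varphi(cg)$, with $g$ ranging over the convex hull of $\mathcal H$. Symmetrization, contraction, and Fact A.1 applied to the sample points in $V$ give $\mathbb EW\le C\sqrt{rd/(\zeta^2m)}$. Since $\mathcal D(\mathbf E\cap V)\le\varepsilon_0+W$,

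$$\Pr\big[\mathcal D(\mathbf E\cap V)>C(\Delta_y+\sqrt{r\Delta_y})\big]\le e^{-y}.$$

Let $\mathcal B$ be an event of probability $\pi>0$ concerning the run, and put $\Delta=\Delta_{\ln(1/\pi)}$. Conditioning on $\mathcal B$ multiplies the tail by at most $1/\pi$. Integrating the tail gives

$$\mathbb E[\mathcal D(\mathbf E\cap V)\mid\mathcal B]\le C(\Delta+\sqrt{r\Delta}).$$

For $0<s\le1$, apply this to the deterministic set $V=\{x:\Pr[x\in\mathbf E\mid\mathcal B]>s\}$. The left side is at least $sr$, so $r\le C\Delta/s^2$. Hence, for $5/2\le a\le3$,

$$\mathbb E_{x\sim\mathcal D}\big[\Pr[x\in\mathbf E\mid\mathcal B]^a\big]\le\int_0^1as^{a-1}\frac{C\Delta}{s^2}\,ds\le C\Delta.\tag{7}$$

Let $k=\lceil\ln(10/\delta)\rceil$ and draw independent test points $X_1,\dots,X_k\sim\mathcal D$. Let $\pi_j$ be the probability, over the run, that $X_1,\dots,X_j\in\mathbf E$, with $\pi_0=1$. Apply (7) with $\mathcal B=\{X_1,\dots,X_{j-1}\in\mathbf E\}$ and use $\ln(1/\pi)\le2k\pi^{-1/(2k)}$. This gives

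$$\mathbb E\pi_j^a\le C\Delta_k\,\mathbb E\pi_{j-1}^{a-1/(2k)}.$$

Iterating $k$ times from $a=3$ yields $\mathbb E\pi_k^3\le(C\Delta_k)^k$. For three independent runs, Fubini's theorem gives $\mathbb E\pi_k^3=\mathbb E\big[\mathcal D(\mathbf E_1\cap\mathbf E_2\cap\mathbf E_3)^k\big]$. By Markov's inequality, this intersection has mass at most $eC\Delta_k$, except with probability $\delta/10$.

If all five runs are accurate, every mistake of the majority lies in one of the ten triple intersections. A union bound finishes the proof. ∎

### B.4 Proofs of Theorems 1.1 and 1.3

*Proof of Theorem 1.1.* Use the parameters of Theorem 2.1 with $\eta/10$ in place of $\eta$, and let $p=\lceil(1+\eta)p_0/R\rceil$. Then

$$Kp\ge(1-0.4\eta)(1+\eta)\ln(1/\varepsilon)\ge(1+0.2\eta)\ln(1/\varepsilon),$$

so $e^{-Kp}=o(\varepsilon)$.

If $t\ge5$, run five copies in parallel on independent samples. Both $p$ and $\ln(1/\delta)$ are at most $2^{o(d)}$, so all rounds succeed with probability at least $1-\delta/2$. By (3), all five runs are then accurate with $\varepsilon_0=e^{-Kp}$. Theorem 2.2, applied with $\delta/2$, gives the claimed error and sample size.

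If $t<5$, we are in setting (F), and we run one copy. Its prediction at $x$ is a function of $(h(x))_{h\in\mathcal H}$, so its output belongs to a fixed set of at most $2^{2^N}$ classifiers. For a large enough sample, uniform convergence over this set turns training error $o(\varepsilon)$ into true error at most $\varepsilon$. ∎

*Proof of Theorem 1.3.* Take $\zeta=\theta/6$, $K=\gamma^2R$ and $n=\lceil Cd/\gamma^2\rceil$ for a large universal $C$. By Fact A.1, condition (4) holds with $P=Q$ and $b=nK=O(dR)$. Also $\nu\le1/2$ and $L=18R+1$. By Lemma 2.3, $t'=e^{O(dR)}\ln(1/\delta)$ queries make each round fail with probability at most $\delta/20$.

Let $\varepsilon_0=\varepsilon/C$ and $p=\lceil2\ln(1/\varepsilon_0)/K\rceil$. By Markov's inequality, at least half of the rounds succeed, except with probability $\delta/10$. In that case the run is accurate by (3). Run five copies in parallel and apply Theorem 2.2 with $\delta/2$. ∎

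### B.5 Upper Bounds in Theorem 1.4

By the finite-set argument in B.4, it suffices to bound the training error. Fix a small $\eta$ and use the parameters of Theorem 2.1, so that $Kp\to(1-4\eta)\Lambda$. As $p=O(\gamma^{-2})\le N^{o(1)}$, all rounds succeed with probability $1-o(1)$, and we assume that they do. We let $\eta\to0$ at the end.

**The exponential bound.** We use a soft threshold, as in [FS97]. Draw $\vartheta$ with $\Pr[\vartheta<y]=1/(1+e^{-2y})$. The classifier $\operatorname{sign}(F-\vartheta)$ errs at a point with probability $1/(1+e^{2cF})\le\frac12e^{-cF}$. By (3), some threshold has training error at most $\frac12e^{-Kp}$.

**The Gaussian bound.** Suppose $\gamma p\to\infty$, so that $K/\zeta\to0$. We first show that a successful round from any $D$ supplies a combination $G$ of the answers with

$$De^{-cG}=e^{-K},\qquad\|G\|_\infty\le K/\zeta=o(1),\qquad DG^2=O(K).\tag{8}$$

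Let $G_0=\sum_j\alpha_jh_j$ and $\chi(\omega)=De^{-\omega cG_0}=Z(\omega\alpha)e^{-\omega\zeta\|\alpha\|_1}$. Take the first $\omega\in(0,1]$ with $\chi(\omega)=e^{-K}$, and put $G=\omega G_0$. Convexity gives $Z(\omega\alpha)\le1$, so $\omega\|\alpha\|_1\le K/\zeta$. Since $\chi'(\omega)\le0$, Taylor's theorem gives $1=\chi(0)\ge e^{-K}+\frac12e^{-\|G\|_\infty}DG^2$. This proves (8).

We now replace the exponential potential by the Gaussian potential of continuous-time boost-by-majority [Fre01]. Let

$$\Psi(s,\tau)=\Phi\big(-(s+\tau)/\sqrt\tau\big),\qquad\psi=-\partial_s\Psi>0.$$

Direct differentiation gives $\partial_s^2\Psi=\psi\cdot(1+s/\tau)$ and $\partial_\tau\Psi=-\frac12\psi\cdot(1-s/\tau)$. Choose a constant $B$ such that $\Psi(s,\tau)$ is within $\eta$ of $\mathbf 1\{s<0\}$ whenever $|s|>B$ and $\eta\le\tau\le2\Lambda+1$.

Start with $F=0$ and $\tau=2Kp+\eta$, and call a point *active* if $|F|\le B$ there. In each round, take $D$ proportional to $\psi(cF,\tau)$ on the active training points and obtain $G$ as in (8). If there are no such points, take $G=0$. On active points, update

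$$F\gets F+G+\frac F{2\tau}(G^2-2K).$$

Then decrease $\tau$ by $2K$. The last term of the update compensates for $G^2$ varying between points.

At an active point, the margin $s=cF$ changes by $\Delta=cG+\frac s{2\tau}(G^2-2K)$. We have $\Delta^2=G^2+o(G^2+K)$. On the relevant compact range, $\psi$ is bounded below and the derivatives of $\Psi$ are bounded. The potential of the point therefore changes by

$$\begin{aligned}&\psi\cdot\Big[-\Delta+\tfrac12\big(1+\tfrac s\tau\big)G^2+K\big(1-\tfrac s\tau\big)+o(G^2+K)\Big]\\&\qquad=\psi\cdot\big[-cG+\tfrac12G^2+K+o(G^2+K)\big]\\&\qquad=\psi\cdot\big[e^{-cG}-e^{-K}+o(G^2+K)\big].\end{aligned}$$

By (8), the active points change the average potential by $o(K)$ per round, and so by $o(1)$ in total. An inactive point stays inactive, and its potential changes by at most $\eta$ from then on. The final average of $\Psi(cF,\eta)$ is thus at most $\Phi(-\sqrt{2Kp})+\eta+o(1)$.

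Finally, draw a centered Gaussian threshold $\vartheta$ of variance $\eta$. The classifier $\operatorname{sign}(F-\vartheta)$ errs at a point with probability $\Phi(-cF/\sqrt\eta)\le\Psi(cF,\eta)+\sqrt\eta$. Some threshold therefore has training error at most $\Phi(-\sqrt{2Kp})+\eta+\sqrt\eta+o(1)$. ∎

## C Lower Bound

### C.1 From Blocks to Hard Instances

Let $\mathcal X=[M]$, let $\mathcal D$ be uniform, and let $c$ be uniformly random. A *signal* is a vector $cY$, where $Y\in\{-1,0,1\}^M$ is independent of $c$ and has i.i.d. coordinates with a fixed law. A *block* is a finite set of hypotheses computed from $k$ signals and from auxiliary randomness independent of $c$ and the signals. All the vectors $Y$, and the auxiliary randomness of different blocks, are drawn independently.

A block *answers* a distribution $w$ on $[M]$ if it contains an $h$ with $\langle w,ch\rangle\ge\theta$. Let $e^*$ be the smallest possible probability of error when guessing $c(x)$ from the values of $pk$ signals at $x$.

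**Lemma C.1.** *Suppose that for all large $M$ and every fixed $c$ and $w$, a block fails to answer $w$ with probability at most $1/(8pt)$. Let $\varepsilon<e^*$. Then every learner with parallel complexity $(p,t)$ has error greater than $\varepsilon$ with probability at least $3/4$ on some instance whose hypothesis set consists of $p$ blocks and $c$.*

*Proof.* List the hypotheses of $p$ blocks in order, followed by $c$. The weak learner returns the first hypothesis on the list with edge at least $\theta$. It is valid because $c$ always qualifies.

Consider a truncated run in which round $i$ may use only the first $i$ blocks. If a query cannot be answered, this run aborts and outputs the constant $1$. Unless it aborts, it agrees with the real run. Given $c$, its queries in round $i$ are independent of block $i$. It therefore aborts with probability at most $1/8$.

Queries are supported on the sample. The output $f$ of the truncated run is thus determined by the labeled sample, the learner's random bits, the signals and the auxiliary randomness. Given all of these, the labels outside the sample are independent. At each such point $x$, the probability that $f(x)\ne c(x)$ is at least the smaller posterior probability $e_x$ of the two labels.

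The $e_x$ are i.i.d. with mean $e^*$. Keep $m$ fixed and let $M\to\infty$. Apply Chebyshev's inequality first to the $e_x$ and then to the conditionally independent mistakes. This gives $\Pr[\mathcal L_{\mathcal D}(f)>\varepsilon]\ge7/8$ for large $M$. The real run thus has error greater than $\varepsilon$ with probability at least $3/4$. By averaging, the same holds for some fixed concept and blocks. ∎

In the three constructions below we assume

$$\gamma\to0,\qquad pR/\gamma\le2^{o(d)}.\tag{9}$$

This holds under the hypotheses of Theorems 1.2 and 1.4. It implies that $p$, $R$, $1/\gamma$ and $\ln t$ are all at most $2^{o(d)}$. We fix a small $\eta>0$. Constants in $O(\eta)$ are universal, and other hidden constants may depend on $\eta$. All estimates are uniform in $M$ and $w$.

### C.2 Blocks for Finite Classes

We need a reverse small-set expansion inequality for biased bits. For unbiased bits, such inequalities are due to [Bor82, MORSS06]. Our proof uses their entropic formulation, for which see [LCCV17].

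**Lemma C.2.** *Let $0<\eta\le1/4$ and $\lambda,\beta\in(0,1)$ with $\lambda\beta\le\eta$. Let $Y,\xi\in\{-1,1\}^M$ be independent, with i.i.d. coordinates of means $\beta$ and $\lambda$ respectively, and let $U=Y\xi$. Put*

$$r=(1-2\eta)\frac{1-\lambda^2}{\lambda^2},\qquad\omega=\eta(1-\lambda^2),\qquad C=\frac2{\omega^2}\ln\frac2{1-\lambda}.$$

*For all nonempty $A,B\subseteq\{-1,1\}^M$,*

$$\Pr[U\in B\mid Y\in A]\ge\Pr[Y\in A]^{1/r}\,\Pr[U\in B]^C.$$

*Proof.* We begin with one coordinate. Let $W(u|y)=(1+\lambda yu)/2$, let $a,b\in[-1,1]$, and let $y$ be a sign of mean $a$. We claim that there is a channel $W'$ whose output has mean $b$ and which satisfies

$$\mathbb E_y\,\mathrm{KL}\big(W'(\cdot|y)\,\|\,W(\cdot|y)\big)\le\frac{(a-\beta)^2}{2r}+\frac C2(b-\lambda\beta)^2.\tag{10}$$

Put $\Delta=b-\lambda\beta$. The left side of (10) never exceeds $\ln\frac2{1-\lambda}$, so any channel with output mean $b$ works if $|\Delta|>\omega$.

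If $|\Delta|\le\omega$, then $|b|<1$. By continuity there is an $s$ for which $W'(u|y)\propto W(u|y)e^{su}$ has output mean $b$. Define

$$z=(1-\lambda^2)\sinh^2s,\qquad\phi=\tfrac12\ln(1+z),\qquad\psi=\operatorname{artanh}(\lambda\tanh s).$$

The logarithm of the normalizing constant is $\ln(\cosh s+\lambda y\sinh s)=\phi+y\psi$. The left side of (10) thus equals $sb-\phi-a\psi$. We use three estimates.

1. $\psi^2\le\sinh^2\psi=\frac{\lambda^2}{1-\lambda^2}\cdot\frac z{1+z}\le\frac{2\lambda^2}{1-\lambda^2}\phi$.
2. $|\lambda s-\psi|\le\lambda\phi$. Both sides are even in $s$ and vanish at zero. For $s\ge0$ we have $0\le(\lambda s-\psi)'=\frac{\lambda z}{1+z}\le\lambda\phi'$.
3. $\phi\ge(1-\lambda^2)\ln\cosh s$, by concavity of the logarithm.

Now write

$$sb-\phi-a\psi=\big[(\beta-a)\psi-(1-2\eta)\phi\big]+\big[\beta(\lambda s-\psi)-\eta\phi\big]+\big[\Delta s-\eta\phi\big].$$

The first bracket is at most $(\beta-a)\psi-r\psi^2/2\le(a-\beta)^2/(2r)$. The second is at most zero. The third is at most $\Delta s-\omega\ln\cosh s\le\Delta^2/\omega$, because $\sup_s(xs-\ln\cosh s)\le x^2$ for $|x|\le1$. As $1/\omega\le C/2$, this proves (10).

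Next generate $(\tilde Y,\tilde U)$ one coordinate at a time. Let

$$a_i=\mathbb E[Y_i\mid Y\in A,\ Y_{<i}=\tilde Y_{<i}],\qquad b_i=\mathbb E[U_i\mid U\in B,\ U_{<i}=\tilde U_{<i}].$$

Draw $\tilde Y_i$ with mean $a_i$, and draw $\tilde U_i$ through the channel for $(a_i,b_i)$. Then $\tilde Y$ has the law of $Y$ given $Y\in A$, and $\tilde U$ has the law of $U$ given $U\in B$.

Let $\mathrm{kl}$ denote the divergence between signs with the given means. The chain rule gives

$$\sum_i\mathbb E\,\mathrm{kl}(a_i\|\beta)=\ln\frac1{\Pr[Y\in A]},\qquad\sum_i\mathbb E\,\mathrm{kl}(b_i\|\lambda\beta)=\ln\frac1{\Pr[U\in B]}.$$

By Pinsker's inequality, the right side of (10) is at most $\mathrm{kl}(a\|\beta)/r+C\,\mathrm{kl}(b\|\lambda\beta)$. The chain rule for the joint law therefore gives

$$\mathrm{KL}\big((\tilde Y,\tilde U)\,\|\,(Y,U)\big)\le\Big(1+\frac1r\Big)\ln\frac1{\Pr[Y\in A]}+C\ln\frac1{\Pr[U\in B]}.$$

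Since $(\tilde Y,\tilde U)$ is supported on $A\times B$, the left side is at least $-\ln\Pr[Y\in A,\,U\in B]$. Rearranging completes the proof. ∎

**Lemma C.3.** *In setting (F), under (9), there are blocks satisfying the hypothesis of Lemma C.1 for which the hypothesis set has size at most $N$. The coordinates of $Y$ are signs of mean $\beta=o(1)$, and $k\beta^2\le(1+O(\eta))\theta^2R$.*

*Proof.* Let $\rho=\ln t/\ln N$ and set

$$k=\lfloor\eta\rho\rfloor+1,\qquad r=\frac{\rho/k+\eta}{1-3\eta},\qquad\lambda^{-2}=1+\frac r{1-2\eta},\qquad\beta=\frac{(1+\eta)\theta}\lambda.$$

Since $0\le\rho/k\le1/\eta$, the number $\lambda$ is bounded away from $0$ and $1$. Hence $\beta=o(1)$, and the constant $C$ of Lemma C.2 is bounded. Also

$$k\beta^2\le(1+O(\eta))\theta^2(k+\rho)\le(1+O(\eta))\theta^2R.$$

For each of its $k$ signals $cY$, the block contains $\lceil N^{1-\eta}\rceil$ hypotheses $cY\xi$, with independent vectors $\xi$ as in Lemma C.2. By (9), the hypothesis set has size at most $pk\lceil N^{1-\eta}\rceil+1\le N$.

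Fix $w$, and let

$$B=\{u:\langle w,u\rangle\ge\theta\},\qquad A=\{y:\Pr_\xi[y\xi\in B]\le N^{-1+2\eta}\}.$$

We have $\mathbb E\langle w,U\rangle=(1+\eta)\theta$. Fact A.4 and (9) give $\Pr[U\in B]^C\ge(\eta\theta)^C\ge N^{-\eta}$. If $A$ is nonempty, Lemma C.2 yields $N^{-1+2\eta}\ge\Pr[Y\in A]^{1/r}N^{-\eta}$. In any case, then,

$$\Pr[Y\in A]\le N^{-(1-3\eta)r}=N^{-\rho/k-\eta}.$$

If $Y\notin A$, all copies of that signal fail with probability at most $\exp(-N^\eta)$. Overall, the copies of one signal all fail with probability at most $N^{-\rho/k-\eta}+\exp(-N^\eta)\le N^{-\rho/k-\eta/2}$. By independence of the $k$ signals, the block fails with probability at most $t^{-1}N^{-\eta/2}\le1/(8pt)$. ∎

### C.3 Blocks for VC Classes

**Lemma C.4.** *In setting (V), under (9), there are blocks satisfying the hypothesis of Lemma C.1 for which the hypothesis set has VC-dimension at most $d$. The coordinates of $Y$ are signs of mean $\beta=o(1)$, and $k\beta^2\le(1+O(\eta))\theta^2R$.*

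*Proof.* Fix a class $H_0\subseteq\{-1,1\}^{n_0}$ of VC-dimension at most $d_0$ with

$$\mathbb E\max_{h\in H_0}\langle\Gamma,h\rangle\ge(1-\eta)\kappa\sqrt{d_0n_0}.$$

This choice depends only on $\eta$. Let $J=\lfloor(1-\eta)d/d_0\rfloor$. Give each $x\in[M]$ an independent uniform triple $(j_x,i_x,\sigma_x)\in[J]\times[n_0]\times\{-1,1\}$, and call $j_x$ the *cell* of $x$. The resulting *random product* is the class

$$\big\{x\mapsto\sigma_x\,h_{j_x}(i_x)\ :\ h_1,\dots,h_J\in H_0\big\}.$$

A block consists of its $k$ signals and $\lceil\ln(8pt)/(\eta\theta)\rceil$ independent random products. We set

$$s=\frac\theta{(1-\eta)^3\kappa\sqrt d},\qquad k=\Big\lceil\frac{\theta\ln t}d\Big\rceil,\qquad k\beta^2=2(1+\eta)s^2\ln t.$$

Then $k\beta^2=(1+O(\eta))\theta^2R$ and $\beta^2=\Theta(\min\{\theta^2\ln t/d,\ \theta\})$. In particular, both $\beta$ and $\tau:=(\theta/\beta)^{1/4}$ tend to zero.

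*The VC-dimension.* Fix any $d$ points and any one product. These points contain at least $(d-Jd_0)/(d_0+1)\ge\eta d/(d_0+1)$ disjoint sets of size $d_0+1$, each lying within a single cell. The product shatters none of these sets. The number of patterns it realizes on the $d$ points is thus at most

$$2^d\big(1-2^{-d_0-1}\big)^{\eta d/(d_0+1)}=2^{d-\Omega(d)}.$$

By (9), the hypothesis set is a union of $2^{o(d)}$ products and single hypotheses. It therefore shatters no set of $d$ points.

*Answering a query.* For $w\in\mathbb R^M$, let $V(w)=\mathbb E\max_h\langle w,ch\rangle$, with the maximum taken over a random product. The function $V$ is convex and invariant under sign changes of coordinates. Hence $V(w)\ge V(w')$ whenever $0\le w'\le w$.

If a distribution $w$ has $V(w)\ge(1+\eta)\theta$, then each product answers it with probability at least $\eta\theta$, by Fact A.4. The block then fails with probability at most $1/(8pt)$.

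Given a distribution $w$, let $w'_x=\min\{w_x,\tau\theta/d\}$ and $I=\{x:w_x>\tau\theta/d\}$. There are three cases.

*Case 1: $\|w'\|_2\ge s$.* Scale $w'$ down to a vector $w''$ of norm $s$. By symmetry between the cells,

$$V(w'')=J\,\mathbb E\max_{h\in H_0}\langle X,h\rangle,\qquad X_i=\sum_xw''_xc(x)\sigma_x\mathbf 1\{j_x=1,\ i_x=i\}.$$

The vector $X\sqrt{Jn_0}/s$ has fixed dimension $n_0$ and identity covariance. It is a sum of independent centered vectors of length $O(\tau)$, so it converges in law to $\Gamma$ by the Lindeberg central limit theorem. Its second moments are bounded, so the expected maximum converges as well. Thus

$$V(w)\ge(1-o(1))(1-\eta)\kappa s\sqrt{Jd_0}\ge(1+\eta)\theta.$$

*Case 2: $\|w'\|_2<s$ and $w(I)\ge\tau\beta$.* The norm bound gives $|I|=O(d/\tau^2)$. Let $I'$ consist of the $\min\{J,|I|\}$ heaviest points of $I$. Then $w(I')=\Omega(\tau^3\beta)=\Omega(\theta/\tau)$.

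The class $H_0$ has a nonconstant coordinate, since its Gaussian width is positive. With probability at least $1/(en_0)$, a given $x\in I'$ is the only point of $I'$ in its cell and $i_x$ is that coordinate. Its cell then contributes $w_x$ to the maximum defining $V(w\mathbf 1_{I'})$. Every other cell contributes a nonnegative amount in expectation over the signs. Hence

$$V(w)\ge\frac{w(I')}{en_0}=\Omega(\theta/\tau)\ge(1+\eta)\theta.$$

*Case 3: $\|w'\|_2<s$ and $w(I)<\tau\beta$.* Here we use the signals. We have $\langle w,Y\rangle\ge\langle w',Y\rangle-\tau\beta$ and $\mathbb E\langle w',Y\rangle\ge(1-\tau\beta)\beta$. As $\theta=o(\beta)$, Hoeffding's inequality gives

$$\Pr[\langle w,Y\rangle<\theta]\le\exp\big(-(1-o(1))\beta^2/(2s^2)\big).$$

All $k$ signals fail with probability at most $t^{-1-\eta+o(1)}$. This is at most $1/(8pt)$, because $t\ge2^d$ and $p\le2^{o(d)}$. ∎

### C.4 Blocks for Few Rounds

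**Lemma C.5.** *Under the hypotheses of Theorem 1.4 with $\gamma p\to0$, there are blocks satisfying the hypothesis of Lemma C.1 for which the hypothesis set has size at most $N$ and $e^*\ge\frac12e^{-(1+O(\eta))\Lambda}$.*

*Proof.* Here $R\to\infty$, so $R\sim\ln t/\ln N$. Put

$$n=\Big\lfloor\frac{2(1-10\eta)\ln N}{\theta^2}\Big\rfloor,\qquad K=\frac{(1+\eta)\ln t}n.$$

Then $Kp\to\frac{1+\eta}{1-10\eta}\Lambda$. Consequently $K=O(1)$ and $K/\theta\to\infty$.

Each block has one signal, with $Y_x=0$ with probability $e^{-K}$ and $Y_x=1$ otherwise. Thus $e^*=\frac12e^{-Kp}$. The block contains the two hypotheses obtained by replacing all zeros of $cY$ by $+1$, or all by $-1$. One of these has edge at least $\langle w,Y\rangle$ under $w$. The block also contains $\lceil N^{1-\eta}\rceil$ independent uniformly random hypotheses. By (9), the hypothesis set has size at most $N$.

*Concentrated queries.* Suppose that the $n$ heaviest points of $w$ carry mass at least $1-\eta$. Tilt a uniform sign vector $u$ so that these $n$ coordinates have mean $(1+3\eta)\theta$. Under the tilted law, $\mathbb E\langle w,u\rangle\ge(1+\eta)\theta$. By Fact A.4, $\langle w,u\rangle\ge\theta$ with tilted probability at least $\eta\theta$.

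The log-likelihood ratio of the tilted law to the uniform law is a sum of $n$ independent terms of size $O(\theta)$. Its tilted mean is

$$(1+o(1))\,n(1+3\eta)^2\theta^2/2\le(1-4\eta)\ln N.$$

By Hoeffding's inequality, it exceeds $(1-3\eta)\ln N$ with tilted probability $N^{-\Omega(1)}=o(\theta)$. Under the uniform law, therefore,

$$\Pr[\langle w,u\rangle\ge\theta]\ge\tfrac12\eta\theta N^{-1+3\eta}\ge N^{-1+2\eta}.$$

All the uniformly random hypotheses fail with probability at most $\exp(-N^\eta)$, which is at most $1/(8pt)$ by (9).

*Other queries.* Now the points outside the heaviest $n$ carry mass greater than $\eta$. There are then $n$ disjoint sets, each of mass at least $\eta/(2n)$. Indeed, if the $n$th largest weight is at least $\eta/(2n)$, take singletons. Otherwise, greedily group the points outside the heaviest $n$ into sets of mass between $\eta/(2n)$ and $\eta/n$.

For each such set $I$ and each $s>0$, convexity gives

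$$\mathbb E\,e^{-s\sum_{x\in I}w_xY_x}\le\sum_{x\in I}\frac{w_x}{w(I)}\,\mathbb E\,e^{-sw(I)Y_x}\le e^{-K}+Ke^{-s\eta/(2n)}.$$

Take $s=n\sqrt{K/\theta}$, so that $s\theta=o(nK)$ and $s/n\to\infty$. Since $K=O(1)$,

$$\Pr[\langle w,Y\rangle<\theta]\le e^{s\theta}\big(e^{-K}+o(K)\big)^n=e^{-(1-o(1))nK}=t^{-1-\eta+o(1)}.$$

This is at most $1/(8pt)$, because $t\ge N$ and $p\le N^{o(1)}$. ∎

### C.5 Proofs of Theorems 1.2 and 1.4

*Proof of Theorem 1.2.* Write $\eta_0$ for the constant in the theorem, so that $pR\le(1-\eta_0)p_0$. Use the blocks of Lemma C.3 or Lemma C.4. With $n=pk$,

$$n\beta^2/2\le(1+O(\eta))(1-\eta_0)\ln(1/\varepsilon)\le(1-\eta_0/2)\ln(1/\varepsilon),$$

provided that $\eta$ is small enough in terms of $\eta_0$.

Given $c(x)=\pm1$, the signal values $y\in\{-1,1\}^n$ at $x$ have probability

$$2^{-n}(1-\beta^2)^{n/2}\exp\Big(\pm\operatorname{artanh}(\beta)\sum_jy_j\Big).$$

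The error $e^*$ is half the sum over $y$ of the smaller of these two probabilities. Taking $y$ uniform and applying Jensen's inequality,

$$e^*=\tfrac12(1-\beta^2)^{n/2}\,\mathbb E\,e^{-\operatorname{artanh}(\beta)|\sum_jy_j|}\ge\tfrac12\exp\Big(-(1+o(1))\big(n\beta^2/2+\sqrt{n\beta^2}\big)\Big).$$

Since $\varepsilon\to0$, we get $e^*\ge\varepsilon^{1-\eta_0/2+o(1)}>\varepsilon$. Lemma C.1 completes the proof. ∎

*Proof of Theorem 1.4.* The upper bounds were proved in B.5. For the lower bounds, Lemma C.1 gives $\varepsilon^*\ge e^*$ for the blocks of Lemmas C.3 and C.5.

If $\gamma p\to\infty$, use Lemma C.3. The number of signals $n=pk$ tends to infinity, $\beta\to0$, and $n\beta^2\le2(1+O(\eta))\Lambda$. The best guess of a label is the majority of its signal values. The central limit theorem gives

$$e^*\ge\Phi\big(-\sqrt{2(1+O(\eta))\Lambda}\big)-o(1).$$

If $\gamma p\to0$, Lemma C.5 gives $e^*\ge\frac12e^{-(1+O(\eta))\Lambda}$. Letting $\eta\to0$ proves both limits. ∎
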